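\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\bf Sparsification of local functions, concentration of their number of pre-images, and amplification of their exponential hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a sparsification theorem for $k$-local functions $f:\bits^n\to\bits^m$, a class that includes Goldreich's one-way function candidates on arbitrary hypergraphs. For fixed $k$ and $\eps>0$, and whatever the value of $m$, some $O(n)$ of the output bits carry all but $\eps n$ bits of the entropy of $f$ on a uniform input. It follows that the normalized logarithm of the number of pre-images is $\eps$-close in $L^1$ to a function of $O(1)$ input bits.

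The theorem is then applied to exponential one-wayness, with non-uniform constructions and adversaries. Suppose that every circuit of size $2^{cn}$, where $c>\eps$, fails to invert $f$ on a $2^{-\gamma n}$ fraction of the inputs, for a small enough $\gamma=\gamma(k,\eps)>0$. We obtain a function on at most $n$ bits, with constant input and output locality, that no circuit of size $2^{(c-\eps)n}$ inverts on more than a $2^{-\gamma n}$ fraction of the inputs. No regularity of $f$ is assumed. From an assumption of the same form we construct exponentially secure universal one-way hash functions with constant locality and linear shrinkage.
\end{abstract}

\section{Introduction}

This paper studies the number of pre-images of an arbitrary local function, and what that number says about the hardness of inverting the function.

A function $f:\bits^n\to\bits^m$ is $k$-local if each output bit depends on at most $k$ input bits. Its value at a uniform point $X$ defines a planted constraint satisfaction problem (CSP), whose solutions are the pre-images of $f(X)$. Goldreich \cite{Go00} conjectured that for suitable hypergraphs and predicates these problems take exponential time to solve.

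The number of solutions has mostly been studied on random hypergraphs with $m=\Theta(n)$ edges. Abbe and Montanari \cite{AM} proved concentration of the conditional entropy, and its convergence under a convexity hypothesis; see \cite{CKPZ} for formulas for the limit. Abbe and Edwards \cite{AE} proved concentration of the normalized logarithm of the number of solutions itself, for planted $k$-SAT and for Goldreich's function with certain predicates. Their motivation was to learn, from the solution space, at which rates $m/n$ a local function can be one-way. They noted that both $m=\Theta(n)$ and $m=\omega(n)$ are candidates, and they asked whether hardness might be tied to a failure of concentration.

We treat these questions for all local functions at once, with no assumption on the hypergraph, the predicates or the rate. The difficulty lies in the rate. There may be order $n^k$ outputs, none of them determined by the others, and one input bit may affect order $n^{k-1}$ of them. It is easy to find $O(n)$ outputs given which each remaining output has entropy below a small constant. But the remaining outputs are so numerous that this gives no direct bound on their joint entropy. Our main theorem provides the bound: there is a set $J$ of at most $C(k,\eps)\,n$ outputs with
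\[
H\big(f(X)\mid f_J(X)\big)\le \eps n .
\]
In other words, one fixed linear-size set of constraints accounts for the number of solutions of a typical planted instance, up to a small exponential factor. We deduce that the only obstruction to concentration, at any rate, is a bounded number of input bits.

The closest earlier statement is the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ}, which writes a single $k$-CNF as a disjunction of $2^{\eps n}$ sparse ones. Applied to the formula $f(x)=y$, it produces new clauses that depend on $y$, and so it does not give a sparse \emph{function}. DNF sparsification \cite{GMR} approximates one Boolean function up to an additive error, which says nothing about solution sets of exponentially small density. CSP sparsifiers \cite{BG} must work for every assignment, and can need order $n^k$ constraints. Like \cite{IPZ,GMR}, our proof uses sunflowers. We combine them with the random pinning of variables introduced in \cite{Mo08} and used in \cite{CKPZ}.

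Our main application is to hardness amplification. Yao's direct product \cite{Yao} turns a weak one-way function into a strong one, but it multiplies the input length and so does not preserve exponential security. Security-preserving constructions are known for \emph{regular} functions, whose images all have the same number of pre-images \cite{GILVZ,HHR}. These iterate the function, which destroys locality. Bogdanov and Rosen \cite{BR} keep the input length for functions that are injective or regular and in which each input affects few outputs. Applebaum \cite{Ap17} derived Gap-ETH from exponentially hard local one-way functions, and built local pseudorandom generators from almost regular ones. Commenting on that paper, Goldreich \cite{Go17} pointed out that the first of these results only needs hardness on an exponentially vanishing fraction of the instances, and that such weak functions were not known to yield strong ones in this setting.

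We show that they do, provided that the exponent of the fraction is small enough. The new function has no more input bits than the old one and almost the same hardness exponent. It has linear rate and bounded degrees, and the logarithm of its number of pre-images has variance $O(n)$. Thus, if one is free to choose the hypergraph and the predicates, exponential hardness requires neither a superlinear rate nor a failure of concentration.

Finally, we construct universal one-way hash functions (UOWHFs) with constant locality that compress by any constant factor. Local hashing with linear shrinkage was known from specific assumptions, namely the one-wayness of random local functions \cite{ApM} and the hardness of finding light codewords in sparse codes \cite{AHIKV}. The constructions from general assumptions \cite{AIK,MMZ} have sublinear shrinkage. Ours starts from any local function that is weakly one-way against circuits of exponential size. Unlike those works, it needs exponential hardness, and all of our constructions are non-uniform.

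\section{Models}

\subsection{CSPs arising from local functions}

Logarithms and entropies are in base $2$, and $h$ is the binary entropy function. The density of $A\subseteq\bits^n$ is $|A|/2^n$. Bit strings are added modulo $2$.

Let $f:\bits^n\to\bits^m$. The \emph{degree} of an input is the number of outputs that depend on it. We call $f$ \emph{$D$-bounded} if it is $D$-local and all degrees are at most $D$. For $J\subseteq[m]$, the function $f_J$ consists of the outputs in $J$. A \emph{sub-function} of $f$ is obtained by keeping some outputs and fixing some inputs. A \emph{fiber} of $f$ is a nonempty set $f^{-1}(y)$, and
\[
Z_f(x)=\big|f^{-1}(f(x))\big|
\]
is the number of solutions of the instance planted at $x$. For uniform $X$ we have $\E\log Z_f(X)=H(X\mid f(X))$. Hence
\begin{equation}\label{eq:ratio}
Z_{f_J}\ge Z_f\qquad\text{and}\qquad \E\log\frac{Z_{f_J}(X)}{Z_f(X)}=H\big(f(X)\mid f_J(X)\big).
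\end{equation}
Two examples, each on an arbitrary $k$-uniform hypergraph, are the following.
\begin{itemize}
\item Goldreich's function with predicate $\chi$ outputs $\chi(x_e)$ for each ordered edge $e$. It is $k$-local.
\item For planted $k$-SAT, the input consists of $x$ and a string $u_e\in\bits^k$ for each edge $e$. The edge outputs the clause that forbids the pattern $x_e+u_e$ if $u_e\ne0$, and a blank otherwise. This function is $(k+1)$-local, and the pre-images of a formula are in bijection with its satisfying assignments.
\end{itemize}

We will also need inputs that are not quite uniform. The following notion is from \cite{GLMWZ}, with a different normalization.

\begin{dfn}
A random $X\in\bits^n$ is \emph{$\delta$-dense} if $\pp[X_U=u]\le 2^{-(1-\delta)|U|}$ for all $U\subseteq[n]$ and $u\in\bits^U$.
\end{dfn}

\subsection{One-way functions and hashing}

Adversaries are Boolean circuits of fan-in two, and size is the number of gates. A function $f$ is \emph{$(s,\beta)$-one-way} if every circuit $\cA$ of size at most $s$ satisfies
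\[
\pp\big[f(\cA(f(X)))=f(X)\big]\le\beta
\]
for uniform $X$. Repeated outputs play no role here, so a $k$-local $f$ can be assumed to have at most $2^{2^k}n^k$ outputs.

A keyed function $(\sigma,x)\mapsto\cH_\sigma(x)$ is an \emph{$(s,\beta)$-UOWHF} if the following holds for every fixed $x$: a circuit of size at most $s$, given a uniform key $\sigma$, finds $x'\neq x$ with $\cH_\sigma(x')=\cH_\sigma(x)$ with probability at most $\beta$. We measure locality and degrees with the key counted as part of the input.

It is convenient to have a computational version of the size of an image. For $A\subseteq\bits^n$, let
\[
\rec_s(f,A)=\max_{\cA\text{ of size}\le s}\ \big|\{x\in A:\cA(f(x))=x\}\big| .
\]
We say that $\cA$ \emph{recovers} the points counted here. Without a limit on $s$, this quantity would equal $|f(A)|$.

\section{Overview of results}

\subsection{Sparsification and concentration of the number of pre-images}

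Our main result is the following. The constants hidden in the exponents of this subsection are absolute.

\begin{theorem}\label{thm:sparse}
For every $k\ge1$ and $\eps\in(0,1)$ there exist $C\le(2/\eps)^{O(k^3)}$ and $\delta>0$ with the following property. Let $f:\bits^n\to\bits^m$ be $k$-local, with $n$ and $m$ arbitrary, and let $X$ be uniform or, more generally, $\delta$-dense. Then there is a set $J\subseteq[m]$ with
\[
|J|\le Cn\qquad\text{and}\qquad H\big(f(X)\mid f_J(X)\big)\le\eps n .
\]
\end{theorem}

Three examples show the limits of such a statement.
\begin{itemize}
\item One cannot take $\eps=0$. If $f$ lists all $\binom nk$ conjunctions of $k$ inputs, no output is determined by the others.
\item The constant $C$ must be exponential in $k$. Read $k-1$ inputs as an address $a$, and output $\mathbf 1[a=j]\,x_i$ for every address $j$ and every other input $x_i$. Then $H(f(X))\ge n-k$, while $H(f_J(X))\le k+2^{1-k}|J|$.
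\item Density cannot be replaced by $H(X)\ge n-o(n)$. Let $\sqrt n$ of the inputs $c_j$ form a random unit vector, let the other inputs $x_i$ be uniform, and output all the products $c_jx_i$. Each output has entropy $o(1)$, while $H(f(X))\ge n-\sqrt n$.
\end{itemize}

The number of pre-images of a local function need not concentrate. For $f(x)=(x_1x_i)_{i\ge2}$, the quantity $\frac1n\log Z_f(X)$ is typically close to $1$ or to $0$, according to the value of $X_1$. The next theorem says that every failure of concentration is of this kind. Its form is that of Friedgut's junta theorem \cite{Fr98}.

\begin{theorem}\label{thm:junta}
Let $f:\bits^n\to\bits^m$ be $k$-local, let $X$ be uniform, and put $\phi=\frac1n\log Z_f$. For every $\eps\in(0,1)$ there are a set $R$ of at most $(2/\eps)^{O(k^3)}$ inputs and a function $\psi:\bits^R\to[0,1]$ such that
\[
\E\,|\phi(X)-\psi(X_R)|\le\eps .
\]
If $Z_f$ is invariant under a transitive group of permutations of the inputs, then $\E|\phi(X)-\E\phi(X)|=O(n^{-c_0/k^3})$ for an absolute constant $c_0>0$.
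\end{theorem}

Theorem \ref{thm:sparse} is proved in Section \ref{sec:proofs}. In Appendix \ref{app:junta} we obtain Theorem \ref{thm:junta} by combining it with the following bound.

\begin{lemma}\label{lem:var}
If the inputs of $g$ have degrees $D_1,\dots,D_n$ and $X$ is uniform, then $\Var\log Z_g(X)\le5\sum_iD_i^2$.
\end{lemma}

These statements concern one function at a time. They do not address the existence of an $n$-independent limit for a random ensemble.

\subsection{Amplification and hashing for exponentially hard local functions}

\begin{theorem}\label{thm:amp}
For every $k\ge1$ and $\eps\in(0,1)$ there exist $\gamma>0$ and $D$ such that the following holds for all large $n$ and all $s\ge2^{\eps n}$. If a $k$-local function $f$ on $n$ bits, with any number of outputs, is
\[
\big(s,\ 1-2^{-\gamma n}\big)\text{-one-way},
\]
then some $D$-bounded function $F$ on at most $n$ bits, with at most $Dn$ outputs, is
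\[
\big(2^{-\eps n}s,\ 2^{-\gamma n}\big)\text{-one-way}.
\]
The function $F$ is a sub-function of $f$, with at most $\eps n$ inputs fixed, together with some parities of at most $D$ inputs each.
\end{theorem}

In particular, the theorem applies whenever circuits of size $s$ fail on a $2^{-o(n)}$ fraction of the inputs.

\begin{theorem}\label{thm:hash}
For every $k\ge1$, $c>0$ and integer $L\ge2$ there exist $\gamma>0$ and $D$ such that the following holds for all large $n$. If some $k$-local function on $n$ bits is $(2^{cn},1-2^{-\gamma n})$-one-way, then there is a $D$-bounded $(2^{\gamma n},2^{-\gamma n})$-UOWHF
\[
\cH_\sigma:\bits^{LN}\to\bits^{N},
\]
where $n/2\le N\le Dn$ and the key $\sigma$ has at most $Dn$ bits.
\end{theorem}

Both theorems rest on an intermediate step. It extracts a bounded sub-function for which, on almost the whole cube, efficient circuits recover exponentially fewer points than the size of the fibers would allow.

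\begin{lemma}\label{lem:core}
For every $k\ge1$ and $\eps\in(0,1)$ there exist $\gamma\in(0,\eps/8)$ and $D$ such that the following holds for all large $n$ and all $s\ge2^{\eps n}$. Let $f$ be a $k$-local function on $n$ bits that is $(s,1-2^{-\gamma n})$-one-way, and put $s'=2^{-3\eps n/4}s$. Then there are
\begin{itemize}
\item a $D$-bounded sub-function $g$ of $f$, with $n'\ge(1-\eps)n$ inputs and at most $Dn$ outputs,
\item a set $\Omega\subseteq\bits^{n'}$ of density at least $1-2^{-\gamma n}$, and
\item an integer $r$ with $1\le r\le n'-\eps n/4$,
\end{itemize}
such that
\[
Z_g(x)\le2^r\ \text{ for all }x\in\Omega,\qquad\text{and}\qquad \rec_{s'}(g,\Omega)\le2^{\,n'-r-\eps n/4}.
\]
\end{lemma}

Lemma \ref{lem:core} and Theorem \ref{thm:amp} are proved in Appendix \ref{app:amp}, and Theorem \ref{thm:hash} in Appendix \ref{app:hash}.

\section{An overview of the proofs}\label{sec:proofs}

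All three applications depend on Theorem \ref{thm:sparse}, which we prove in full here. We choose $J$ greedily, so that each output is nearly determined by $f_J(X)$. We then bound the joint entropy of a larger family than the outputs of $f$. For every set $T$ of at most $k$ variables we define a function $c_T$, which records what is nearly determined about $X_T$. Each $c_T$ has small conditional entropy, and the outputs of $f$ are functions of the $c_T$. The main point is that for all but $O(n)$ sets $T$, the function $c_T$ is determined \emph{exactly} by the functions $c_Q$ with $Q\subsetneq T$. So only $O(n)$ small errors have to be added up.

\subsection{Sunflowers and pinning}

A \emph{sunflower} with kernel $Q$ is a family of distinct sets any two of which intersect exactly in $Q$.

\begin{theorem}[Erd\H{o}s and Rado \cite{ER}]\label{thm:er}
Every family of more than $\ell!\,K^\ell$ sets of size $\ell$ contains a sunflower with $K+1$ members.
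\end{theorem}

Fix $k$ and $\eps$, and set
\[
p=(\eps/4)^k,\qquad \kappa=p/2,\qquad \delta=p/(64k).
\]
Let $X$ be $\delta$-dense. Let $S\subseteq[n]$ contain each variable independently with probability $\eps/2$, independently of $X$. We think of the variables in $S$ as pinned, meaning that their values are revealed. The next lemma says that conditioning on an event of moderate probability cannot make many disjoint pinned patterns unlikely. This is the only place where density is used.

\begin{lemma}\label{lem:petals}
Let $P_1,\dots,P_t\subseteq[n]$ be disjoint sets of size at most $k$, let $z_i\in\bits^{P_i}$, and let $B_i$ be the event $\{P_i\subseteq S,\ X_{P_i}=z_i\}$. Let $E$ be any event of positive probability such that $\pp[B_i\mid E]<\kappa$ for all $i$. Then
\[
t\le\frac{64}{p}\ln\frac{3}{\pp[E]} .
\]
\end{lemma}

\begin{proof}
Let $N$ be the number of events $B_i$ that occur. Since $\E[N\mid E]\le pt/2$, Markov's inequality gives $\pp[N\le3pt/4]\ge\pp[E]/3$.

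If $X$ were uniform, the $B_i$ would be independent with probabilities at least $p$, and the Chernoff bound would give $\pp[N\le3pt/4]\le e^{-pt/32}$. The variable $N$ depends only on $S$ and on at most $kt$ fixed coordinates of $X$. So for $\delta$-dense $X$, this probability is larger by a factor of at most $2^{\delta kt}\le e^{pt/64}$. Therefore $\pp[E]/3\le e^{-pt/64}$.
\end{proof}

\subsection{A linear number of outputs suffices}

We first fix the remaining constants. For $\theta\in(0,1)$ let
\[
K=\Big\lceil 4^k\cdot\frac{64}{p}\ln\frac{3}{\theta^k}\Big\rceil ,
\]
and choose $\theta$ so that
\begin{equation}\label{eq:theta}
\theta\le\kappa^k\qquad\text{and}\qquad k\cdot k!\,K^k\cdot(k+2)2^k\sqrt\theta\le\eps/2 .
\end{equation}
The value $\theta=(\eps/2)^{bk^2}$ works for a large absolute constant $b$. Indeed, $\log K=O(k\log(2/\eps)+\log b)$, so the coefficient of $\sqrt\theta$ has logarithm $O(k^2\log(2/\eps)+k\log b)$. Put $C=\theta^{-k}$.

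Start from $J=\emptyset$. As long as some output satisfies $H(f_j(X)\mid f_J(X))\ge\theta^k$, add it to $J$. Since $H(f_J(X))\le n$, we stop with $|J|\le Cn$. Let
\[
W=(f_J(X),\,S,\,X_S),
\]
and draw $X'$ from the conditional law of $X$ given $W$, conditionally independently of $X$. Note that $X'_S=X_S$. Writing $q_j=\pp[f_j(X)=1\mid W]$ and using $2q(1-q)\le h(q)$, we get for every output $j$
\begin{equation}\label{eq:determined}
\pp[f_j(X)\ne f_j(X')]=\E\,[2q_j(1-q_j)]\le H(f_j(X)\mid W)<\theta^k .
\end{equation}

In the rest of this section, $T$ and $Q$ denote nonempty sets of at most $k$ variables. For $a,a'\in\bits^T$ let
\[
\nu_T(a,a')=\pp[X_T=a,\ X'_T=a'] .
\]
This is an unconditional probability, and it is symmetric in $a$ and $a'$. For $t>0$, write $a\sim_t a'$ if $a$ and $a'$ lie in the same component of the graph on $\bits^T$ whose edges are the pairs with $\nu_T\ge t$. The relation becomes coarser as $t$ decreases. If $Q\subseteq T$ then $\nu_Q(a_Q,a'_Q)\ge\nu_T(a,a')$, so the relation passes to subsets:
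\begin{equation}\label{eq:project}
a\sim_ta'\quad\Longrightarrow\quad a_Q\sim_ta'_Q .
\end{equation}
Define $c_T(x)$ to be the class of $x_T$ under $\sim_t$ with $t=\theta^{|T|}$. This is a deterministic function of $x_T$.

We need to pass from subsets to supersets as well. For $a\in\bits^Q$ and $z\in\bits^{T\setminus Q}$, write $az$ for the combined assignment to $T$.

\begin{dfn}
A nonempty set $Q\subsetneq T$ is a \emph{core} of $T$ if
\[
\nu_T(az,a'z)\ge\kappa\,\nu_Q(a,a')
\]
for all $z\in\bits^{T\setminus Q}$ and all $a,a'\in\bits^Q$ with $\nu_Q(a,a')\ge\theta^k$. The set $T$ is \emph{reducible} if it is the union of its cores, and \emph{irreducible} otherwise.
\end{dfn}

Applying the definition to each edge of a path, we see that for a core $Q$ of $T$, any $t\ge\theta^k$ and any $z$,
\begin{equation}\label{eq:lift}
a\sim_ta'\quad\Longrightarrow\quad az\sim_{\kappa t}a'z .
\end{equation}

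\begin{lemma}\label{lem:few}
There are at most $k\cdot k!\,K^k\,n$ irreducible sets.
\end{lemma}

\begin{proof}
Fix a variable $v$ and a size $\ell\le k$. Consider the sets $T\ni v$ of size $\ell$ such that no core of $T$ contains $v$. It is enough to show that there are at most $\ell!\,K^\ell$ of them.

If there are more, Theorem \ref{thm:er} gives a sunflower $T_1,\dots,T_{K+1}$ among them. Its kernel $Q$ contains $v$ and is a proper subset of each $T_i$, but it is not a core of $T_i$. So for each $i$ there are $a_i,a_i',z_i$ with
\[
\nu_Q(a_i,a_i')\ge\theta^k\qquad\text{and}\qquad \nu_{T_i}(a_iz_i,a_i'z_i)<\kappa\,\nu_Q(a_i,a_i') .
\]
More than $K/4^k$ of the indices share the same pair $(a_i,a_i')=(a,a')$, and we keep only these.

Let $E=\{X_Q=a,\ X'_Q=a'\}$ and $P_i=T_i\setminus Q$, and define $B_i$ as in Lemma \ref{lem:petals}. On $B_i$ the set $P_i$ is pinned, so $X'_{P_i}=X_{P_i}=z_i$. Hence
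\[
\pp[E\cap B_i]\le\nu_{T_i}(az_i,a'z_i)<\kappa\,\pp[E] .
\]
The sets $P_i$ are disjoint and $\pp[E]\ge\theta^k$. By Lemma \ref{lem:petals}, the number of indices we kept is at most $\frac{64}p\ln(3/\theta^k)\le K/4^k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:reduce}
If $T$ is reducible, then $c_T(x)$ is determined by the values $c_Q(x)$ for $Q\subsetneq T$.
\end{lemma}

\begin{proof}
Let $\ell=|T|$, and cover $T$ by cores $Q_1,\dots,Q_d$ with $d\le k$. Put $t_i=\kappa^i\theta^{\ell-1}$. By \eqref{eq:theta}, we have $t_i\ge\theta^\ell\ge\theta^k$ for $0\le i\le d$.

Suppose that $u,u'\in\bits^T$ have the same value of $c_{Q_i}$ for every $i$. Since $|Q_i|\le\ell-1$, this implies $u_{Q_i}\sim_{t_0}u'_{Q_i}$. Let $u^0=u$, and obtain $u^i$ from $u^{i-1}$ by overwriting the coordinates in $Q_i$ with those of $u'$. Then $u^d=u'$.

We show by induction that $u^i\sim_{t_i}u$. Assume that $u^{i-1}\sim_{t_{i-1}}u$. The cores may overlap, so $u^{i-1}$ need not agree with $u$ on $Q_i$. However, \eqref{eq:project} gives
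\[
u^{i-1}_{Q_i}\ \sim_{t_{i-1}}\ u_{Q_i}\ \sim_{t_{i-1}}\ u'_{Q_i}.
\]
Now \eqref{eq:lift}, with $z=u^{i-1}_{T\setminus Q_i}$, gives $u^{i-1}\sim_{t_i}u^i$. Hence $u^i\sim_{t_i}u$.

Thus $u'\sim_{t_d}u$. As $t_d\ge\theta^\ell$, the assignments $u$ and $u'$ have the same value of $c_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $f_j$ be a nonconstant output, and let $T$ be the set of variables on which it depends. If $f_j$ takes different values on $a,a'\in\bits^T$, then $\nu_T(a,a')<\theta^k\le\theta^{|T|}$ by \eqref{eq:determined}. So $f_j$ is a function of $c_T$. By Lemma \ref{lem:reduce} and induction on $|T|$, the whole of $f(X)$ is a function of the values $c_T(X)$ with $T$ irreducible.

Next we bound the entropy of a single $c_T$. Assignments in different classes have $\nu_T<\theta$, so $q:=\pp[c_T(X)\ne c_T(X')]\le4^k\theta$. Since $X$ and $X'$ are independent given $W$, Fano's inequality and the bound $h(q)\le2\sqrt q$ give
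\[
H(c_T(X)\mid W)=H(c_T(X)\mid W,X')\le h(q)+kq\le(k+2)2^k\sqrt\theta .
\]
Summing over the irreducible sets, and using Lemma \ref{lem:few} and \eqref{eq:theta}, we get $H(f(X)\mid W)\le\eps n/2$.

It remains to remove the pinning. As $S$ is independent of $X$,
\[
H(f(X)\mid f_J(X))=H(f(X)\mid f_J(X),S)\le H(X_S\mid S)+H(f(X)\mid W)\le\eps n .\qedhere
\]
\end{proof}

\section{Open problems}

For fixed $\eps$, the best constant $C$ in Theorem \ref{thm:sparse} lies between $2^{\Omega(k)}$ and $2^{O(k^3)}$, and we do not know its true order. Our choice of $J$ also requires conditional entropies that we cannot compute efficiently. Finding $J$ in polynomial time would be a first step toward uniform versions of Theorems \ref{thm:amp} and \ref{thm:hash}.

The third example after Theorem \ref{thm:sparse} rules out arbitrary input distributions, but it leaves room for a worst-case counting statement. Given a $k$-local $f$ and any $A\subseteq\bits^n$, is there always a set $J$ of $O_{k,\eps}(n)$ outputs with $|f_J(A)|\ge2^{-\eps n}|f(A)|$?

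Our reductions lose a factor $2^{\eps n}$ in circuit size, so they say nothing about polynomial hardness. It would be interesting to know whether locality helps with amplification in that range too.

\appendix

\section{Concentration at every rate}\label{app:junta}

That Lipschitz images of product measures have an equipartition property goes back to the work of Marton and Shields \cite{MS} on blowing-up. Lemma \ref{lem:var} is a version of this for the variance that allows large degrees.

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $X^i$ be $X$ with its $i$th bit flipped, and put $\Delta_i=\log Z_g(X)-\log Z_g(X^i)$. The law of $\Delta_i$ is symmetric, so the Efron--Stein inequality gives
\[
\Var\log Z_g(X)\le\frac14\sum_i\E\,\Delta_i^2=\frac12\sum_i\E\,(\Delta_i)_+^2 .
\]
If $D_i=0$ then $\Delta_i=0$. Otherwise, condition on $g(X)=y$. Then $g(X^i)$ takes at most $2^{D_i}$ values. Since flipping a bit is injective, a value $y'$ has conditional probability at most $|g^{-1}(y')|/|g^{-1}(y)|$. Therefore $\pp[\Delta_i\ge t]\le2^{D_i-t}$, and integration gives
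\[
\E\,(\Delta_i)_+^2\le D_i^2+\frac{2D_i}{\ln2}+\frac{2}{(\ln2)^2}\le10D_i^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:junta}]
Apply Theorem \ref{thm:sparse} with $\eps/3$ to obtain $C$ and $J$. The degrees of $f_J$ sum to at most $kCn$. Let $\tau=\eps^2/(45kC)$. If $n<3kC/(\tau\eps)$, which is $(2/\eps)^{O(k^3)}$, take $R=[n]$. Otherwise let $R$ be the set of inputs of degree more than $\tau n$ in $f_J$, so that $|R|\le kC/\tau\le\eps n/3$.

Put $g(x)=(f_J(x),x_R)$. By \eqref{eq:ratio}, applied to $f$ and to $g$,
\[
\E|\log Z_f(X)-\log Z_{f_J}(X)|\le\frac{\eps n}3,\qquad
\E|\log Z_{f_J}(X)-\log Z_g(X)|\le|R|\le\frac{\eps n}3 .
\]
Given $X_R$, the variable $Z_g(X)$ is the number of pre-images under the sub-function of $f_J$ with $R$ fixed. By Lemma \ref{lem:var}, the conditional variance of $\log Z_g(X)$ is at most $5\cdot\tau n\cdot kCn=(\eps n/3)^2$. So $\psi(X_R)=\frac1n\E[\log Z_g(X)\mid X_R]$ has the required property.

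Now suppose that $Z_f$ is invariant under a transitive group, and that $|R|^2<n$. A uniform element $\pi$ of the group has $\E|R\cap\pi R|=|R|^2/n<1$, so some $\pi R$ is disjoint from $R$. By invariance, $\phi(X)$ is within $\eps$ in $L^1$ of both $\psi_1=\psi(X_R)$ and the corresponding function $\psi_2$ of $X_{\pi R}$. These two variables are independent and identically distributed, so $\E|\psi_1-\E\psi_1|\le\E|\psi_1-\psi_2|\le2\eps$. It follows that $\E|\phi(X)-\E\phi(X)|\le4\eps$.

If the bound on $|R|$ is $(2/\eps)^{c_1k^3}$, then $\eps=3n^{-1/(2c_1k^3)}$ ensures $|R|^2<n$. When this value is at least $1$, there is nothing to prove.
\end{proof}

\section{Spreading hardness over the cube}\label{app:amp}

The proof of Lemma \ref{lem:core} isolates a hard set of inputs, sparsifies $f$ with respect to that set, and then passes to a Hamming neighborhood of the set. The idea of transferring hardness between nearby inputs of a function with small degrees is due to Bogdanov and Rosen \cite{BR}. Theorem \ref{thm:sparse} is what makes it available here.

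\begin{proof}[Proof of Lemma \ref{lem:core}]
We choose the constants in the following order. Let $\eta=\eps/32$, and let $C$ and $\delta$ be given by Theorem \ref{thm:sparse} for $k$ and $\eta$. Let $D=\lceil kC/\eta\rceil$. Choose $\rho\in(0,1/2)$ with $h(\rho)+\rho D\le\eta$. Finally, let
\[
\gamma=\min\{\eta\delta/2,\ \eta/8,\ \rho^2/8\}.
\]
Throughout, $n$ is large in terms of $k$ and $\eps$.

\medskip\noindent{\bf Step 1: a hard set with fibers of comparable size.}
Let $s_1=2^{-2\eps n/3}s$, and start with $B=\bits^n$. As long as some circuit of size at most $s_1$ inverts $f(x)$ for at least $2^{n-\eps n/2}$ points $x\in B$, remove all of those points from $B$. The set $B$ remains a union of fibers, and there are at most $2^{\eps n/2}$ rounds.

By running all the circuits found and checking their answers, we invert $f$ outside $B$ in size $2^{\eps n/2}(s_1+\mathrm{poly}(n))\le s$. So the final set $B$ has density at least $2^{-\gamma n}$. Hence, for some integer $0\le q\le n$, the set
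\[
A_0=\{x\in B:\ 2^q\le Z_f(x)<2^{q+1}\}
\]
has density at least $2^{-2\gamma n}$. A circuit that recovers a point of $A_0$ inverts $f$ on the whole fiber of that point, and distinct recovered points lie in distinct fibers. Therefore
\begin{equation}\label{eq:rec0}
\rec_{s_1}(f,A_0)\le2^{\,n-q-\eps n/2}.
\end{equation}

\noindent{\bf Step 2: making the hard set dense.}
This step follows \cite{GLMWZ}. Take a maximal set $I\subseteq[n]$ for which some value $b$ of $x_I$ occurs on at least a $2^{-(1-\delta)|I|}$ fraction of $A_0$; the empty set qualifies. That fraction is at most $2^{2\gamma n-|I|}$, so $|I|\le2\gamma n/\delta\le\eta n$.

The set $A_1=\{x\in A_0:x_I=b\}$ has density at least $2^{-2\gamma n}$ in the subcube $\{x_I=b\}$. Let $X$ be uniform on $A_1$. By the maximality of $I$, the vector $X_{[n]\setminus I}$ is $\delta$-dense.

\medskip\noindent{\bf Step 3: sparsification.}
Apply Theorem \ref{thm:sparse} to $f$ with $x_I=b$ fixed. We get a set $J$ with $|J|\le Cn$ and
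\[
H(X\mid f_J(X))\le H(X\mid f(X))+H(f(X)\mid f_J(X))\le q+1+\eta n .
\]
Let $I'$ be the set of inputs outside $I$ with degree more than $D$ in $f_J$. Then $|I'|\le\eta n$.

Call a value $b'$ of $x_{I'}$ \emph{light} if $A_1$ has density less than $2^{-3\gamma n}$ in the subcube $\{x_I=b,\ x_{I'}=b'\}$. A light value has probability at most $2^{-\gamma n-|I'|}$ under $X$, so all of them together have probability at most $2^{-\gamma n}$. Hence some value $b'$ that is not light satisfies
\[
H(X\mid f_J(X),\,X_{I'}=b')\le\frac{q+1+\eta n}{1-2^{-\gamma n}}\le q+2+\eta n .
\]

Let $g$ be $f_J$ with $x_I=b$ and $x_{I'}=b'$ fixed. It is $D$-bounded, with $n'\ge(1-2\eta)n$ inputs and at most $Dn$ outputs. Let $A\subseteq\bits^{n'}$ be the part of $A_1$ in this subcube. Then $A$ has density at least $2^{-3\gamma n}$, and the last inequality reads
\begin{equation}\label{eq:avg}
\frac1{|A|}\sum_{x\in A}\log\big|A\cap g^{-1}(g(x))\big|\le q+2+\eta n .
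\end{equation}
The value of $g$ can be read off from the value of $f$, so \eqref{eq:rec0} gives
\begin{equation}\label{eq:rec1}
\rec_{s_1/2}(g,A)\le2^{\,n-q-\eps n/2}.
\end{equation}

\noindent{\bf Step 4: many points have small fibers.}
By \eqref{eq:avg} and Markov's inequality, at least an $\eta/2$ fraction of the points $x\in A$ satisfy $|A\cap g^{-1}(g(x))|\le2^{q+2+2\eta n}$. The fibers in which $A$ has relative density below $2^{-4\gamma n}$ contain at most $2^{n'-4\gamma n}\le2^{-\gamma n}|A|$ points of $A$ in total. Since $2+4\gamma n\le\eta n$, the set
\[
A'=\{x\in A:\ Z_g(x)\le2^{q+3\eta n}\}
\]
has at least $(\eta/2-2^{-\gamma n})|A|$ points. So its density is at least $2^{-4\gamma n}$.

\medskip\noindent{\bf Step 5: blowing up.}
Let $A^+$ be the set of points within Hamming distance $\rho n'$ of $A'$. Let $\mu$ be the mean distance from a uniform point to $A'$. By the bounded differences inequality, $A'$ has density at most $\exp(-2\mu^2/n')$, and the complement of $A^+$ has density at most $\exp(-2(\rho n'-\mu)_+^2/n')$. The product of these two bounds is at most $e^{-\rho^2n'}\le2^{-\rho^2n}\le2^{-8\gamma n}$. Hence the complement of $A^+$ has density at most $2^{-4\gamma n}$.

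Give each $x\in A^+$ a \emph{label} $(e,u)$, where $e$ has weight at most $\rho n'$ and
\[
x+e\in A',\qquad g(x+e)=g(x)+u .
\]
Given $e$, the vector $u$ is supported on a fixed set of at most $\rho Dn'$ outputs. So there are at most $2^{(h(\rho)+\rho D)n'}\le2^{\eta n}$ labels.

Consider the points of one fiber that have the label $(e,u)$. Adding $e$ maps them injectively into a single fiber that meets $A'$. It follows that each fiber contains at most $2^{q+4\eta n}$ points of $A^+$.

Let $\Omega$ be the set of $x\in A^+$ such that at least half of the fiber of $x$ lies in $A^+$. The set $A^+\setminus\Omega$ is no larger than the complement of $A^+$, so $\Omega$ has density at least $1-2\cdot2^{-4\gamma n}\ge1-2^{-\gamma n}$. On $\Omega$ we have $Z_g\le2^r$, where
\[
r=\lceil q+4\eta n+1\rceil\le q+5\eta n .
\]

Finally, suppose that a circuit $\cA$ of size at most $s'$ recovers $N$ points of $\Omega$. At least $2^{-\eta n}N$ of them have a common label $(e,u)$. For each such point $x$, the circuit $y\mapsto\cA(y+u)+e$ recovers $x+e\in A$. This circuit has size $s'+O(n)\le s_1/2$. By \eqref{eq:rec1},
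\[
N\le2^{\,n-q+\eta n-\eps n/2}\le2^{\,n'-r+8\eta n-\eps n/2}=2^{\,n'-r-\eps n/4}.
\]
A circuit with constant output recovers one point of $\Omega$, so this also shows that $r\le n'-\eps n/4$.
\end{proof}

The function $g$ may still be easy to invert, since each fiber may contain a few points that are easy to find. We cut the fibers down with sparse parities; see \cite{BR,BGuo} for earlier uses of sparse hashing in local cryptography.

\begin{proof}[Proof of Theorem \ref{thm:amp}]
Take $\gamma$, $g$, $\Omega$ and $r$ from Lemma \ref{lem:core}, and put $\xi=\gamma/4$. We prove the theorem with $\gamma/8$ in place of $\gamma$. Decreasing $\gamma$ strengthens the hypothesis on $f$, so the lemma applies.

Choose $\zeta\in(0,1/2)$ with $h(\zeta)\le\xi$, and an integer $d$ with $1+(1-\zeta)^d\le2^\xi$. Let $M$ be a random $r\times n'$ matrix with independent rows. Each row is a sum of $d$ independent vectors, each of which is zero with probability $1/2$ and a uniform unit vector otherwise. If $v$ has weight at least $\zeta n'$, then
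\[
\pp[Mv=0]\le\Big(\frac{1+(1-\zeta)^d}{2}\Big)^r\le2^{-r+\xi n}.
\]

Fix $x\in\Omega$, and count the points $x'$ with $g(x')=g(x)$ and $Mx'=Mx$. At most $2^{\xi n}$ points lie within distance $\zeta n'$ of $x$, and the fiber of $x$ has at most $2^r$ points. So the expected count is at most $2^{\xi n+1}$. By Markov's inequality and averaging, we can fix $M$ so that the count is at most $2^{2\xi n}$ on a set $\Omega'\subseteq\Omega$ of density at least $1-2^{-\gamma n}-2^{1-\xi n}$.

Let $V$ be the set of columns of $M$ with more than $d/\xi$ ones, so that $|V|\le\xi n$. Let $M_0$ be $M$ with these columns set to zero, and define
\[
F(x)=\big(g(x),\ x_V,\ M_0x\big).
\]
This function has the stated form, and its locality and degrees are bounded in terms of $k$ and $\eps$. Its value determines $Mx$, so $Z_F\le2^{2\xi n}$ on $\Omega'$.

Let $\cA$ be a circuit of size at most $2^{-\eps n}s$. The pair $(x_V,M_0x)$ takes at most $2^{r+\xi n}$ values, and hard-wiring any one of them into $\cA$ gives a circuit of size at most $s'$ whose input is $g(x)$. So the number of points $x\in\bits^{n'}$ with $\cA(F(x))=x$ is at most
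\[
2^{n'-\gamma n}+2^{r+\xi n}\rec_{s'}(g,\Omega)\le2^{n'-\gamma n}+2^{n'+\xi n-\eps n/4}\le2^{n'+1-\gamma n}.
\]
Every fiber of $F$ on which $\cA$ succeeds contains such a point, and contains at most $2^{2\xi n}$ points of $\Omega'$. Hence $\cA$ inverts $F$ with probability at most
\[
2^{-\gamma n}+2^{1-\xi n}+2^{1+2\xi n-\gamma n}\le2^{-\gamma n/8}.\qedhere
\]
\end{proof}

\section{Local hashing with linear shrinkage}\label{app:hash}

Given Lemma \ref{lem:core}, we combine two known techniques. The security reduction is that of Naor and Yung \cite{NY}. To make the construction local with only $O(n)$ additional input bits, we apply a randomized encoding \cite{AIK} to a hash function of linear size \cite{IKOS,DI}, as Applebaum \cite{Ap17} did for hardcore functions. We include the details in the form that we need.

A \emph{keyed linear program} is a straight-line program over $\FF_2$ with source bits and key bits. Each gate is either a sum of at most two earlier values (sources or gates), or the product of one earlier value with a key bit. Each key bit is used once. By adding copy gates, at a constant factor in size, we may assume that each value feeds at most two gates and that the outputs are distinct gates.

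\begin{lemma}\label{lem:linhash}
For every $\ell$ there are $\ell\times\ell$ matrices $M_w$ over $\FF_2$, depending linearly on a key $w$ of $O(\ell)$ bits, with the following properties. For each $v\neq0$ and uniform $w$, the vector $M_wv$ is uniform. The map $v\mapsto M_wv$ is computed by a keyed linear program with $O(\ell)$ gates.
\end{lemma}

\begin{proof}
By Spielman's theorem \cite{Sp}, there are an absolute constant $\alpha>0$ and a linear map $G:\FF_2^\ell\to\FF_2^{\ell'}$, with $\ell'=O(\ell)$, such that $G$ is computed by $O(\ell)$ two-input XOR gates and $Gv$ has weight at least $\alpha\ell'$ for all $v\ne0$. Reversing the wires of the circuit shows that the transpose $G^{\mathsf T}$ also has a circuit of size $O(\ell)$.

Let $\Gamma\subseteq[\ell']^2$ be a set of $O(\ell)$ pairs that meets every product of two sets of size at least $\alpha\ell'$. A random choice of $\lceil2\ell'/\alpha^2\rceil$ pairs fails with probability at most $4^{\ell'}e^{-2\ell'}<1$, so such a set exists. Let $\Lambda_w$ be the matrix with a separate key bit $w_{ij}$ at each position of $\Gamma$ and zeros elsewhere. Put $M_w=G^{\mathsf T}\Lambda_wG$, which has a program of the required size.

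For nonzero $y$ and $v$,
\[
y^{\mathsf T}M_wv=\sum_{(i,j)\in\Gamma}w_{ij}\,(Gy)_i\,(Gv)_j
\]
is a nonzero linear form in $w$. So the linear map $w\mapsto M_wv$ is onto.
\end{proof}

Deleting rows and columns gives rectangular matrices with the same properties.

\begin{proof}[Proof of Theorem \ref{thm:hash}]
Apply Lemma \ref{lem:core} with $\eps=\min\{c,1/2\}$ and $s=2^{\eps n}$, so that $s'=2^{\eps n/4}$. We obtain $\gamma$, $g$, $\Omega$ and $r$, and we again prove the theorem with $\gamma/8$ in place of $\gamma$. Put
\[
t=\lceil\gamma n/4\rceil,\qquad a=n'-r-2t,\qquad b=r+t .
\]
For large $n$ we have $2t\le\gamma n$ and $3t\le\eps n/4$, and in particular $a>0$. Take matrices $M_w$ with $a$ rows and $M'_{w'}$ with $b$ rows from Lemma \ref{lem:linhash}, and define
\[
\Phi(w,w',x)=\big(w,\ w',\ M_w\,g(x),\ M'_{w'}\,x\big).
\]
The input of $\Phi$ has $O(n)$ bits, and its output is $t$ bits shorter.

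\medskip\noindent{\bf Step 1: second pre-images are hard to find.}
Let $\cA$ be a circuit of size at most $s'/2$ that receives a uniform $(w,w',x)$. We claim that it outputs an $x'\ne x$ with $\Phi(w,w',x')=\Phi(w,w',x)$ with probability at most $4\cdot2^{-t}$. Every success falls into one of four cases.
\begin{enumerate}
\item $x\notin\Omega$. This has probability at most $2^{-\gamma n}\le2^{-t}$.
\item $x\in\Omega$ and $g(x')=g(x)$. The probability that such a collision exists is at most $2^{r-b}=2^{-t}$.
\item $x'\notin\Omega$ and $g(x')\ne g(x)$. The probability that such a collision exists is at most $2^{n'-\gamma n}\cdot2^{-a-b}=2^{t-\gamma n}\le2^{-t}$.
\item $x'\in\Omega$ and $g(x')\ne g(x)$. Let $\beta$ be the probability of a success of this kind.
\end{enumerate}
To bound $\beta$, consider the following randomized circuit. On input $y$, it draws $x$ and $w'$ uniformly, draws $w$ uniformly from the subspace $\{w:M_w(y+g(x))=0\}$, and outputs $\cA(w,w',x)$. Sampling $w$ takes Gaussian elimination, so the total size is at most $s'$. When $y\ne g(x)$, the subspace has density exactly $2^{-a}$. So on input $g(x^*)$, the circuit outputs $x^*$ with probability at least
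\[
2^a\cdot\pp\big[\,g(x)\ne g(x^*),\ M_wg(x)=M_wg(x^*),\ \cA(w,w',x)=x^*\,\big],
\]
where $(w,w',x)$ is now uniform. Summing over $x^*\in\Omega$ and fixing the random bits gives $2^a\beta\le\rec_{s'}(g,\Omega)$. Hence $\beta\le2^{2t-\eps n/4}\le2^{-t}$, which proves the claim.

\medskip\noindent{\bf Step 2: making the function local.}
The pair $(M_wg(x),M'_{w'}x)$ is computed by a keyed linear program with $O(n)$ gates, whose sources are the bits of $g(x)$ and of $x$. Introduce a new input bit $z_u$ for each gate $u$. Let $\Delta_u$ be $z_u$ plus the result of applying the operation of $u$ to its predecessors, where a predecessor gate $u'$ is given the value $z_{u'}$ and a source is given its true value. Define
\[
\widehat\Phi(w,w',x,z)=(w,\ w',\ \Delta,\ z_{\rm out}),
\]
where $z_{\rm out}$ lists the bits $z_u$ of the output gates. This function is $(2k+1)$-local. Its degrees are bounded, because those of $g$ are and each value feeds at most two gates. It maps $N$ bits to $N-t$ bits, for some $N$ with $n/2\le N=O(n)$.

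For fixed $(w,w',x)$, the map $z\mapsto\Delta$ is triangular. So it is a bijection, computable in polynomial size in both directions. For fixed keys all the gates are linear, and hence
\[
z_{\rm out}=(M_wg(x),M'_{w'}x)+P_{w,w'}\Delta
\]
for a matrix $P_{w,w'}$ that depends only on the keys. Thus two inputs collide under $\widehat\Phi$ exactly when they have the same $\Delta$ and the same value of $\Phi$. If they are distinct, their $x$-parts must differ. A circuit that finds second pre-images of $\widehat\Phi$ at a uniform point therefore finds them for $\Phi$, once $z$ is fixed suitably.

Set $\Psi_\sigma(v)=\widehat\Phi(v+\sigma)$. For a fixed target $v$, the point $v+\sigma$ is uniform. By Step 1, $\Psi$ is an $(s'/4,\,4\cdot2^{-t})$-UOWHF from $N$ bits to $N-t$ bits.

\medskip\noindent{\bf Step 3: compressing by a factor $L$.}
Start from a string of $LN$ bits. While the string has more than $N$ bits, apply $\Psi$ with a fresh key to its first $N$ bits and leave the rest unchanged. Pad the final string to $N$ bits with zeros. This defines $\cH$. The number of rounds is $j\le LN/t=O(1)$, so $\cH$ has bounded locality and degrees, and its key has $O(n)$ bits.

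Suppose that a circuit of size $2^{\gamma n/8}$ finds a collision with a fixed target with probability $\beta'$. Then there is a round $i$ such that, with probability at least $\beta'/j$, the two strings differ before round $i$ and agree after it. Fix all the keys other than the $i$th so as to preserve this probability. The target's string before round $i$ is now fixed, and the first $N$ bits of the two strings form a collision for $\Psi$. This attack on $\Psi$ has size $2^{\gamma n/8}+O(n)\le s'/4$. Therefore $\beta'\le4j\cdot2^{-t}\le2^{-\gamma n/8}$.
\end{proof}

\end{document}
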